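# The least favourable dependence for the madogram

Claude

*Autonomous unpublished manuscript*

## Résumé (Français)

La variance asymptotique du madogramme n'est pas maximale à l'indépendance. Nous calculons sa borne supérieure exacte, en toute dimension et à coefficient extrémal fixé. La même structure de dépendance est la moins favorable pour les estimateurs de Pickands et CFG. Nous en déduisons une pondération minimax explicite. En dimension deux, nous obtenons des bornes optimales pour le λ-madogramme avec données manquantes.

## Abstract (English)

The asymptotic variance of the rank-based madogram is known not to be largest at independence. We ask where it is largest. In every dimension and for every value of the extremal coefficient, we compute its supremum over all smooth extreme value copulas. One configuration is least favourable simultaneously for the madogram, Pickands and CFG estimators: a Marshall–Olkin common shock, perturbed so that one coordinate wins all ties.

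We then find in closed form the weighting of the empirical copula's diagonal that has the smallest worst-case variance. When the extremal coefficient is proportional to the dimension $d$, it improves on the classical estimators by a factor of order $\log d$.

For the bivariate $\lambda$-FMadogram with missing data, we prove that more dependence does reduce the variance once the estimated value is held fixed. This gives sharp upper and lower bounds.

# Introduction

## Context

The FMadogram of [Cooley et al., 2006], extended by [Naveau et al., 2009] and [Marcon et al., 2017], is a standard measure of dependence between maxima. Its rank-based estimator has no asymptotic variance under perfect dependence, so one might expect independence to be the hardest case. [Boulin, 2021] (Remark 5, Section 2.2.2 and Appendix C.2) shows that it is not. At $\lambda=1/2$ the variance is $1/150$ under independence, and it is slightly larger for a symmetric mixed model. This suggests the question studied here: *which dependence is the hardest, and how large can the variance be?*

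Earlier work treats one copula at a time. Variance formulas are given by [Genest and Segers, 2009] for the bivariate Pickands and CFG estimators, by [Guillou et al., 2014] for the madogram at independence, and by [Boulin et al., 2022] for the multivariate madogram with missing data. [Bücher et al., 2011] characterize the best weight function for a given bivariate copula. It depends on that unknown copula, and they compute it numerically.

The best general bound we know of is Proposition 4.2 of [Genest and Segers, 2009], extended in [Genest and Segers, 2010]: in dimension two, the variance is at most that of the corresponding estimator with known margins. In the example of Section 2.1, this bound is about four times the true supremum.

Bounding the variance of a rank statistic in terms of its target goes back to [Daniels and Kendall, 1947] and [Birnbaum and Klose, 1957]. [Koike and Hofert, 2020] compare concordance measures by their best and worst variances. Choosing an estimator against a least favourable law is the method of [Huber, 1964]. We know of no solution to either problem for extreme value copulas.

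## Definitions and Notation

Let $X=(X_1,\dots,X_d)$, $d\ge2$, have margins $F_j$, and put $U_j=F_j(X_j)$. We suppose that the copula is of extreme value type:
$$C(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad \ell(x)=\mathbb E\Big[\max_j x_jW_j\Big],$$
for some variables $W_j\ge0$ of mean one. Write $\mathbf 1=(1,\dots,1)$, and $\mathbf 1_J$ for the indicator vector of a set $J$. The *extremal coefficient* is $\theta=\ell(\mathbf 1)\in[1,d]$, so that $C(e^{-r}\mathbf 1)=e^{-\theta r}$. When $d=2$, the Pickands dependence function is $A(t)=\ell(1-t,t)$.

Given $T$ independent copies of $X$, let $\hat U_{t,j}$ be the rank of $X_{t,j}$ in its column divided by $T+1$. Let $C_T$ be the empirical distribution function of $\hat U_1,\dots,\hat U_T$. The Gaussian limit of $\sqrt T(C_T-C)$ is denoted by $N_C$ (Theorem A.1). We set $\rho(r)=\{e^{-r}(1-e^{-r})\}^{1/2}$.

The results are stated in Chapter 1 and illustrated in Chapter 2. Chapter 3 contains the proofs, and Appendix A the results taken from the literature.

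# Chapter 1. Worst-case variance of the madogram

## 1.1 Definition of the estimators

**Assumption A.** *The margins are continuous. For each $j$, the derivative $\partial_j\ell$ exists and is continuous on $\{x\in[0,\infty)^d:x_j>0\}$.*

Let $\mathcal L_d(\theta)$ be the set of such $\ell$ with $\ell(\mathbf 1)=\theta$. The values $\theta=1$ and $\theta=d$ each determine the copula, so we take $1<\theta<d$.

**Definition 1.** *A weight is a Borel function $m$ on $(0,\infty)$ with $0<\int\rho|m|<\infty$. We put*
$$\sigma^2(\ell,m)=\operatorname{Var}\int_0^\infty N_C(e^{-r}\mathbf 1)\,m(r)\,dr,\qquad G(u)=\int_u^\infty e^{-\theta r}m(r)\,dr,$$
*and $v(\ell,m)=\sigma^2(\ell,m)/(\int_0^\infty G)^2$ when $\int G\neq0$. For $m\ge0$, the estimator $\hat\theta_m$ is the solution of*
$$\int_0^\infty\big\{C_T(e^{-r}\mathbf 1)-e^{-\hat\theta_m r}\big\}\,m(r)\,dr=0 .$$

Such estimating equations appear in [Bücher et al., 2011] and [Peng et al., 2013]. The weight $m=1$ gives the Pickands estimator and $m(r)=1/r$ gives the CFG estimator.

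The weight $m_\alpha(r)=\alpha e^{-\alpha r}$ corresponds to the madogram
$$\hat\nu_T=\frac1T\sum_{t=1}^T\Big(\max_j\hat U_{t,j}^{\alpha}-\frac1d\sum_j\hat U_{t,j}^{\alpha}\Big),$$
whose asymptotic variance is $\sigma^2(\ell,m_\alpha)$. Here $\alpha=1$ is the FMadogram and $\alpha=1/2$ is the $\lambda$-FMadogram at $\lambda=1/2$. The value $\alpha=d$ is the madogram of [Marcon et al., 2017] at the centre of the simplex.

**Lemma 1.** *Under Assumption A, for every weight,*
$$\sqrt T\int_0^\infty\{C_T(e^{-r}\mathbf 1)-e^{-\theta r}\}\,m(r)\,dr\xrightarrow{d}\mathcal N(0,\sigma^2(\ell,m)).$$
*If $m\geq0$, then $\sqrt T(\hat\theta_m-\theta)\xrightarrow{d}\mathcal N(0,v(\ell,m))$.*

Limit theorems of this type are found in [Genest and Segers, 2009] and [Gudendorf and Segers, 2012]. A short proof is included in Section 3.1 for completeness.

## 1.2 The largest variance in every dimension

Put
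$$q=\frac{\theta-1}{d-1},\qquad \tau=(\theta-1)(\theta+1-q),\qquad \beta=\theta\wedge(2+q^2),$$
$$k(r)=e^{\theta r}-1+\theta(\theta-2)(e^r-1)-\tau\big(e^r-e^{(1-q)r}\big).\tag{1.1}$$
For a weight $m$ and $0\le t\le\theta$, put
$$\varphi(t)=\iint\big(e^{t(r\wedge s)}-1\big)e^{-\theta(r+s)}m(r)m(s)\,dr\,ds=t\int_0^\infty e^{tu}G(u)^2\,du .\tag{1.2}$$
For the madogram,
$$\varphi(t)=\Big(\frac{\alpha}{\alpha+\theta}\Big)^2\frac{t}{2\alpha+2\theta-t}.\tag{1.3}$$

**Assumption B.** *The weight is nonnegative. If $d\ge3$, the function $e^{\beta u}G(u)$ is also nonincreasing.*

Every nonnegative nonincreasing weight qualifies, because $\beta\le\theta$ and $e^{\theta u}G(u)=\int_0^\infty e^{-\theta r}m(u+r)\,dr$. This covers all the estimators named above.

**Theorem 1 (Least favourable dependence).** *Let $d\ge2$ and $1<\theta<d$. Under Assumption B,*
$$\sup_{\ell\in\mathcal L_d(\theta)}\sigma^2(\ell,m)=\varphi(\theta)+\theta(\theta-2)\varphi(1)-\tau\{\varphi(1)-\varphi(1-q)\}=\int_0^\infty G^2k' .\tag{1.4}$$
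*The supremum is not attained. It is approached, for all these weights at once, by the asymmetric logistic models*
$$\ell_\gamma(x)=\sum_j(1-\psi_j)x_j+\Big\{\sum_j(\psi_jx_j)^\gamma\Big\}^{1/\gamma},\qquad\gamma\to\infty,\tag{1.5}$$
*where $\psi_2=\dots=\psi_d=(1-\gamma^{-1/2})\psi_1$ and $\psi_1$ is determined by $\ell_\gamma(\mathbf 1)=\theta$.*

The proof is in Section 3.2.

**Remark 1.** *The models (1.5), which belong to the family of [Tawn, 1990], converge to the exchangeable common shock model $\ell_*(x)=q\sum_jx_j+(1-q)\max_jx_j$ of [Marshall and Olkin, 1967]. Their gradients at $\mathbf 1$, however, converge to $(1,q,\dots,q)$. The asymmetry vanishes from the copula but persists in the variance.*

**Remark 2.** *The known-margin bound of [Genest and Segers, 2009] for $d=2$ is the first term $\varphi(\theta)$ of (1.4). If data are missing completely at random and only complete rows are ranked, all variances are divided by the probability of a complete row.*

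## 1.3 The minimax weight

**Theorem 2 (Minimax weight).** *Let $d\ge2$ and $1<\theta<d$. Over all weights with $\int G\ne0$, including those that change sign,*
$$\min_m\ \sup_{\ell\in\mathcal L_d(\theta)}v(\ell,m)=v_*(\theta):=\Big(\int_0^\infty\frac{dr}{k'(r)}\Big)^{-1}.$$
*Up to a constant factor and a null set, the only minimizer is the positive bounded function*
$$m^*_\theta(r)=e^{\theta r}\,\frac{k''(r)}{k'(r)^2}.$$

This weight depends on the copula only through $\theta$, so it can be estimated. Let $\hat\theta$ be the FMadogram estimator of $\theta$. When $\hat\theta\in(1,d)$, set
$$\tilde\theta=\hat\theta-v_*(\hat\theta)\int_0^\infty\big\{C_T(e^{-r}\mathbf 1)-e^{-\hat\theta r}\big\}\,m^*_{\hat\theta}(r)\,dr ,$$
and otherwise set $\tilde\theta=\hat\theta$.

**Proposition 1 (Feasible version).** *For $\ell\in\mathcal L_d(\theta)$ with $1<\theta<d$, we have $\sqrt T(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,v(\ell,m^*_\theta))$. Hence, with $z$ the usual normal quantile, the interval $\tilde\theta\pm z\{v_*(\tilde\theta)/T\}^{1/2}$ has at least its nominal asymptotic coverage. This fails for some $\ell$ if $v_*$ is replaced by a continuous function that is smaller at some point.*

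**Corollary 1 (Large dimension).** *Let $d\to\infty$ with $\theta/d\to x\in(0,1)$. Then $\sup_\ell v(\ell,m)\sim c\,(1-x)\,\theta^3$, with $c$ as follows.*

| Pickands, or madogram with $\alpha$ fixed | Madogram with $\alpha=d$ | CFG | Minimax |
|:-:|:-:|:-:|:-:|
| $1/2$ | $(1+x)/(2x)$ | $2\log2$ | $1/\log d$ |

*For $\alpha=d$, the supremum of the asymptotic variance of $\hat\nu_T$ over all $\theta$ and $\ell$ is $d/54+O(1)$.*

At independence the last variance tends to $1/48$ (Corollary 1 of [Boulin et al., 2022]). The gap noticed in dimension two therefore grows without bound. The proofs for this section are in Section 3.3.

## 1.4 The λ-FMadogram with missing data

Let $d=2$ and $\lambda\in(0,1)$. Put $R_1=U_1^\lambda$ and $R_2=U_2^{1-\lambda}$, so that the $\lambda$-FMadogram is $\nu(\lambda)=\frac12\mathbb E|R_1-R_2|$. Knowing $\nu(\lambda)$ is equivalent to knowing $A(\lambda)$.

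Let $I_j$ indicate that $X_j$ is observed, with $(I_1,I_2)$ independent of $X$. Write $p_j=\mathbb EI_j$, $p_{12}=\mathbb EI_1I_2>0$ and $\pi_j=p_{12}/p_j$.

We consider the hybrid and corrected hybrid estimators of [Boulin, 2021], built on [Segers, 2015]. They average over complete rows and estimate each margin from all its available values. Their limits are recalled in Theorem A.3. They differ only in a pair of constants $(c_1,c_2)$, equal to $(\frac12,\frac12)$ and $(\frac{1-\lambda}2,\frac\lambda2)$ respectively.

Fix $a$ with $\lambda\vee(1-\lambda)<a<1$. Put $a_1=1/\lambda$, $a_2=1/(1-\lambda)$, $\vartheta=a_1a_2a$ and
$$\Sigma=\{g\in[0,1]^2:(1-\lambda)g_1+\lambda g_2=a\}.$$
If $A$ is differentiable and $A(\lambda)=a$, its tangent at $\lambda$ is $t\mapsto(1-t)g_1+tg_2$ for some $g=g(A)\in\Sigma$.

For any Pickands function with $A(\lambda)=a$ and any $g\in\Sigma$, define
$$Y_0=R_1\vee R_2-c_1R_1-c_2R_2,\qquad Y_j=\int_0^{R_j}(g_jx^{\vartheta-a_j}-c_j)\,dx\quad(j=1,2),$$
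$$\mathcal S(A,g)=\frac1{p_{12}}\Big\{\operatorname{Var}_A(Y_0-\pi_1Y_1-\pi_2Y_2)+\sum_{j=1}^2\pi_j(1-\pi_j)\operatorname{Var}Y_j\Big\}.\tag{1.6}$$
Let $A^+$ interpolate $(0,1)$, $(\lambda,a)$, $(1,1)$ linearly, and let $A_g^-(t)=\max\{t,\,1-t,\,(1-t)g_1+tg_2\}$.

**Theorem 3 (Monotonicity at a fixed madogram).** *Consider continuously differentiable Pickands functions equal to $a$ at $\lambda$. For either estimator the asymptotic variance is $\mathcal S(A):=\mathcal S(A,g(A))$, and the following hold.*

*(i) If $\tilde A\le A$ on $[0,1]$, then $\mathcal S(\tilde A)\le\mathcal S(A)$.*

*(ii) Given $g(A)=g$, the infimum of $\mathcal S(A)$ is $\mathcal S(A_g^-,g)$ and the supremum is $\mathcal S(A^+,g)$.*

*(iii) With no constraint on the tangent, the supremum is the larger of the values of $\mathcal S(A^+,\cdot)$ at $\big(1,\frac{a-1+\lambda}\lambda\big)$ and at $\big(\frac{a-\lambda}{1-\lambda},1\big)$.*

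The proof is in Section 3.4. By (i), stronger dependence can raise the variance only if it also changes the quantity being estimated.

# Chapter 2. Examples

## 2.1 The bivariate madogram

For $d=2$ and $\alpha=1/2$, formula (1.4) reads
$$\frac1{(2\theta+1)^2}\Big\{\frac\theta{\theta+1}+\frac{\theta^2-4\theta+2}{2\theta}+\frac{2(\theta-1)(2-\theta)}{3\theta-1}\Big\}.$$
It tends to $0$ as $\theta\to1$ and to $1/150$ as $\theta\to2$. At $\theta=7/5$ it equals $155/15162\approx0.01022$, while the known-margin bound is $0.0404$. Numerically, its maximum is $0.01023$, near $\theta=1.39$. This is 53% above the value at independence, compared with the 7% reported for the counterexample of [Boulin, 2021].

## 2.2 Comparison of the estimators

The table gives $\sup_\ell v(\ell,m)$ at $\theta=(d+1)/2$. In the first row, $v_*=(4-32\log2+18\log3)^{-1}$. The other entries of the last column are numerical evaluations of the integral in Theorem 2.

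| $d$ | Pickands | Madogram, $\alpha=1$ | Madogram, $\alpha=d$ | Minimax |
|--:|--:|--:|--:|--:|
| 2 | 0.731 | 0.639 | 0.710 | 0.627 |
| 3 | 2.10 | 2.05 | 2.60 | 1.99 |
| 11 | 59.1 | 63.7 | 128 | 55.8 |
| 101 | 33 600 | 34 200 | 96 900 | 19 400 |

The FMadogram is within 3% of the minimax value in the first two rows. The choice of weight matters more as $d$ grows.

## 2.3 A condition on the weight is needed when $d\ge3$

Take $\ell(x)=(x_1^\gamma+x_2^\gamma)^{1/\gamma}+x_3$ and let $\gamma\to\infty$. Then $\theta\to2$ and $\nabla\ell(\mathbf 1)\to(\frac12,\frac12,1)$. By Lemma 2 below, the variance of $e^{\theta r}N_C(e^{-r}\mathbf 1)$ tends to $e^{2r}-1-2(e^r-1)$.

This exceeds $k(r)=e^{2r}-1-\frac52(e^r-e^{r/2})$ when $r>\log16$. By continuity, (1.4) fails for large $\gamma$ and a nonnegative weight concentrated near such an $r$.

# Chapter 3. Proofs

## 3.1 The limit and its covariance

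Put $W_0=\max_jW_j$ and
$$Z_0(r)=e^{\theta r}\,1_{\{\max_jU_j\le e^{-r}\}},\qquad Z_j(r)=e^r\,1_{\{U_j\le e^{-r}\}}\quad(1\le j\le d).$$
For $g\in\mathbb R^d$, let $K_g(r,s)$ be the covariance function of $Z_0-\sum_{j\geq1}g_jZ_j$, and let
$$Q(g)=\iint e^{-\theta(r+s)}K_g(r,s)\,m(r)m(s)\,dr\,ds.$$

**Lemma 2.** *For $0\le i,j\le d$,*
$$\operatorname{cov}(Z_j(r),Z_i(s))=\exp\{\mathbb E(rW_j\wedge sW_i)\}-1.\tag{3.1}$$
*For $g\in[0,1]^d$, we have $e^{-\theta(r+s)}|K_g(r,s)|\le4d^2\rho(r)\rho(s)$. The function $Q$ is convex. Under Assumption A, $e^{\theta r}N_C(e^{-r}\mathbf 1)$ has covariance $K_{\nabla\ell(\mathbf 1)}$, so that $\sigma^2(\ell,m)=Q(\nabla\ell(\mathbf 1))$.*

**Proof.** Each $Z_j(r)$ has mean one. The two events in (3.1) occur together with probability $\exp\{-\mathbb E(rW_j\vee sW_i)\}$, which gives the formula.

The standard deviation of $e^{-\theta r}Z_j(r)$ is at most $\rho(r)$ for $j\ge1$, and at most $\sqrt\theta\rho(r)$ for $j=0$. This gives the bound, and also the absolute convergence of (1.2).

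The function $Q$ is the variance of a random variable that is affine in $g$, so it is convex. The last claim follows from Theorem A.1 and $\partial_jC(e^{-r}\mathbf 1)=e^{-(\theta-1)r}\partial_j\ell(\mathbf 1)$. □

**Proof of Lemma 1.** Let $H_T$ be the empirical distribution function of the unobserved vectors $U_t$, with margins $H_{T,j}$. For $0<u<1$, the sets $\{t:\hat U_{t,j}\le u\}$ and $\{t:U_{t,j}\le u\}$ are nested. Hence
$$|C_T(u\mathbf 1)-H_T(u\mathbf 1)|\le\sum_j|H_{T,j}(u)-u|+d\,\Big|\frac{\lfloor(T+1)u\rfloor}T-u\Big|.$$
The last absolute value is at most $\min\{1/T,2u,2(1-u)\}\le2\{u(1-u)/T\}^{1/2}$. Binomial variances then give
$$\sqrt T\,\mathbb E|C_T(e^{-r}\mathbf 1)-e^{-\theta r}|\le4d\rho(r).\tag{3.2}$$
The integral over a compact subinterval of $(0,\infty)$ converges in law by Theorem A.1. The remainder is uniformly small in $L^1$, by (3.2) for the process and by Lemma 2 for its limit. This proves the first claim.

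For $m\ge0$, the map $t\mapsto\int(e^{-tr}-e^{-\theta r})m(r)\,dr$ is smooth and strictly decreasing on $(1/2,\infty)$. Its derivative at $\theta$ is $-\int re^{-\theta r}m(r)\,dr=-\int G$. So $\hat\theta_m$ exists with probability tending to one, and the delta method applies. □

## 3.2 Proof of Theorem 1

The two expressions in (1.4) agree by (1.1) and (1.2). We first show that this value is approached.

**Lemma 3.** *For large $\gamma$, the model $\ell_\gamma$ is well defined and belongs to $\mathcal L_d(\theta)$. For every weight, of any sign, $\sigma^2(\ell_\gamma,m)\to\int G^2k'$.*

**Proof.** Put $\varepsilon=\gamma^{-1/2}$ and $\delta=(d-1)(1-\varepsilon)^\gamma$, so that $\delta\to0$. The constraint is
$$\theta=d-\psi_1\{1+(d-1)(1-\varepsilon)-(1+\delta)^{1/\gamma}\}.$$
Thus $\psi_1\to1-q\in(0,1)$, the model satisfies Assumption A for large $\gamma$, and $\ell_\gamma\to\ell_*$. Moreover,
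$$\partial_j\ell_\gamma(\mathbf 1)=1-\psi_j+\psi_j(\psi_j/\psi_1)^{\gamma-1}(1+\delta)^{-1+1/\gamma},$$
so $\nabla\ell_\gamma(\mathbf 1)\to g=(1,q,\dots,q)$. This vector satisfies $\sum_jg_j=\theta$ and $\sum_{i\ne j}g_ig_j=\tau$.

To represent $\ell_*$, let $W$ equal $\theta\mathbf 1$ with probability $(1-q)/\theta$, and each $\theta\mathbf 1_{\{j\}}$ with probability $q/\theta$. Then $\mathbb E(rW_j\wedge sW_i)/(r\wedge s)$ equals $\theta$ if $i=j=0$. It equals $1-q$ if $i,j\geq1$ are distinct, and $1$ in the remaining cases. By (3.1), $K_g(r,s)=k(r\wedge s)$ under $\ell_*$.

The right side of (3.1) depends continuously on finitely many values of $\ell$. Dominated convergence and Fubini's theorem therefore give
$$\sigma^2(\ell_\gamma,m)\to\iint e^{-\theta(r+s)}k(r\wedge s)\,m(r)m(s)\,dr\,ds=\int G^2k'.\qquad\square$$

Assumption B enters the upper bound through the next lemma.

**Lemma 4.** *The function $\varphi$ is convex on $[0,1]$, with $\varphi(0)=0$ and $\varphi'>0$. If $m\geq0$ and $e^{\beta u}G(u)$ is nonincreasing, then $(2\beta-t)^2\varphi'(t)$ is nonincreasing on $[0,1]$.*

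**Proof.** By (1.2), $\varphi(t)=\sum_{n\ge1}\varphi_nt^n$ on $[0,\theta]$, with
$$\varphi_n=\int_0^\infty\frac{u^{n-1}}{(n-1)!}G(u)^2\,du>0.$$
This proves the first claim.

Let $\Gamma_n$ be the sum of the first $n$ terms of a sequence of independent exponential variables of rate $2\beta$. Then $(2\beta)^n\varphi_n=\mathbb E[\{e^{\beta\Gamma_n}G(\Gamma_n)\}^2]$, which is nonincreasing in $n$. The coefficient of $t^{n-1}$ in $(2\beta-t)\varphi''-2\varphi'$ is therefore $n(n+1)(2\beta\varphi_{n+1}-\varphi_n)\le0$. □

Now fix $\ell\in\mathcal L_d(\theta)$ and put $f(y)=\varphi(1)-\varphi(1-y)$ for $0\le y\le1$.

Let $\Lambda$ be the product of the probability measure carrying $W$ with Lebesgue measure on $(0,\infty)$. Define $E_j=\{(\omega,z):z<W_j(\omega)\}$ for $0\le j\le d$. Then $E_0=\bigcup_{j\ge1}E_j$ and
$$\Lambda\Big(\bigcup_{j\in J}E_j\Big)=\ell(\mathbf 1_J),\qquad J\subset\{1,\dots,d\}.$$
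In particular $\Lambda(E_0)=\theta$ and $\Lambda(E_j)=1$ for $j\ge1$. This view of extremal coefficients as a capacity underlies the Tawn–Molchanov model, see [Strokorb and Schlather, 2015]. From now on, $i$ and $j$ run over $\{1,\dots,d\}$.

**Step 1. Replacing the gradient by a vertex.** Convexity and homogeneity give $\nabla\ell(\mathbf 1)\cdot x\le\ell(x)$, with equality at $x=\mathbf 1$. So $\nabla\ell(\mathbf 1)$ lies in the base polytope of the submodular function $J\mapsto\ell(\mathbf 1_J)$.

Since $Q$ is convex, Theorem A.2 shows that, after relabelling the coordinates,
$$\sigma^2(\ell,m)\le Q(g),\qquad g_j=\Lambda(B_j),\qquad B_j=E_j\setminus(E_1\cup\dots\cup E_{j-1}).\tag{3.3}$$
The sets $B_j$ partition $E_0$. We have $g_1=1$ and $\sum_{j\ge2}g_j=\theta-1$, and
$$0\le g_j\le1\wedge(\theta-1)\le\beta-1\qquad(j\ge2).\tag{3.4}$$
Put $y_{ji}=\Lambda(B_j\setminus E_i)$.

**Step 2. Bounding the covariance by the $y_{ji}$.** Let $0<r<s$ and $e_r(t)=e^{rt}-1$. Define
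$$\tilde E_i=E_0\cap\{z<(s/r)W_i\}\supset E_i,\qquad\eta_{ji}=\Lambda\big(B_j\cap(\tilde E_i\setminus E_i)\big),\qquad\eta_i=\sum_j\eta_{ji}.$$
Then $\Lambda(\tilde E_i)=1+\eta_i$, and (3.1) gives
$$K_g(r,s)=e_r(\theta)-\theta e_r(1)-\sum_ig_ie_r(1+\eta_i)+\sum_{i,j}g_ig_je_r\big(\Lambda(E_j\cap\tilde E_i)\big).$$
Since $B_j\subset E_j$,
$$\Lambda(E_j\cap\tilde E_i)\le1-\Lambda(B_j\setminus\tilde E_i)=1-y_{ji}+\eta_{ji}\le1 .$$
As $e_r$ is increasing and convex,
$$e_r\big(\Lambda(E_j\cap\tilde E_i)\big)\le e_r(1-y_{ji})+e_r'(1)\eta_{ji},\qquad e_r(1+\eta_i)\ge e_r(1)+e_r'(1)\eta_i .$$
Because $g_j\le1$, we have $\sum_jg_j\eta_{ji}\le\eta_i$. Hence
$$K_g(r,s)\le e_r(\theta)-2\theta e_r(1)+\sum_{i,j}g_ig_je_r(1-y_{ji}).\tag{3.5}$$
By strict convexity, this inequality is strict if $g_i\eta_i>0$ for some $i$.

We integrate (3.5), using the symmetry of $K_g$ and $m\ge0$:
$$Q(g)\le\varphi(\theta)+\theta(\theta-2)\varphi(1)-\sum_{i,j}g_ig_jf(y_{ji}).\tag{3.6}$$
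It remains to show that the last sum is at least $\tau f(q)$.

**Step 3. Moving all overlaps into $B_1$.** Fix $i$ and put $u_j=\Lambda(B_j\cap E_i)=g_j-y_{ji}$. Then $\sum_{j\ne i}u_j=1-g_i$. We claim that for $j\neq i$,
$$g_j\{f(g_j)-f(y_{ji})\}=g_j\{\varphi(1-g_j+u_j)-\varphi(1-g_j)\}\le\varphi(u_j).\tag{3.7}$$
For $j=1$ this is an equality. If $d=2$, the only other case is $j=2$, $i=1$, where $u_j=0$.

Suppose $d\ge3$ and $j\ge2$, and write $x=g_j$. For $0\le t\le x$, (3.4) gives $2\beta-1+x-t\ge1+2x$. Lemma 4 then yields
$$x\,\frac{\varphi'(1-x+t)}{\varphi'(t)}\le x\Big(1+\frac{1-x}{2\beta-1+x-t}\Big)^2\le\frac{x(2+x)^2}{(1+2x)^2}\le1 .$$
The last inequality is equivalent to $x^3\le1$. Multiplying by $\varphi'(t)$ and integrating over $[0,u_j]$ proves (3.7).

Since $\varphi$ is convex and vanishes at zero, it is superadditive. Thus
$$\sum_{j\ne i}\varphi(u_j)\le\varphi(1-g_i)=f(1)-f(g_i).$$
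Using $y_{ii}=0$ and $g_1=1$, we obtain
$$\sum_jg_jf(y_{ji})\ge\sum_{j\ne i}g_jf(g_j)-f(1)+f(g_i)=\sum_{j\ge2}g_jf(g_j)+(1-g_i)f(g_i).$$
Multiplying by $g_i$ and summing over $i$ gives
$$\sum_{i,j}g_ig_jf(y_{ji})\ge\sum_{j\ge2}h(g_j),\qquad h(x)=x(\theta+1-x)f(x).\tag{3.8}$$

**Step 4. Equalizing $g_2,\dots,g_d$.** These numbers have mean $q$, and $(d-1)h(q)=\tau f(q)$. For $d=2$ there is nothing left to prove. For $d\ge3$ the function $h$ need not be convex, but we show that it lies above its tangent at $q$ on $[0,1\wedge(\theta-1)]$.

Put $b=2\beta-1$. By Lemma 4, $(b+y)^2f'(y)$ is nondecreasing. So $f'(y)$ is at least $f'(q)(b+q)^2/(b+y)^2$ for $y\geq q$, and at most this quantity for $y\le q$. Integrating from $q$ to any $x\in[0,1]$ gives
$$\Delta(x):=f(x)-f(q)-f'(q)(x-q)\ge-f'(q)\frac{(x-q)^2}{b+x}.$$
At $x=0$ this says $f(q)\le f'(q)(q+q^2/b)$. Expanding the product that defines $h$, we find
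$$\begin{aligned}h(x)-h(q)-h'(q)(x-q)&=(x-q)^2\{f'(q)(\theta+1-x-q)-f(q)\}+x(\theta+1-x)\Delta(x)\\&\ge f'(q)(x-q)^2\Big\{\frac{b(\theta+1-x)}{b+x}-2q-\frac{q^2}b\Big\}.\end{aligned}$$

Let $0\le x\le1\wedge(\theta-1)$. We use three estimates.

- Since $x\le\beta-1$, we have $b\ge1+2x\ge3x$, so $b/(b+x)\ge3/4$.
- Since $d\ge3$, we have $\theta+1-x\ge\theta\ge1+2q\ge3q$.
- Since also $2+q^2\ge1+2q$, we have $\beta\ge1+2q$, so $b\ge1+4q\ge5q$.

The expression in braces is therefore at least $\frac94q-2q-\frac15q=q/20>0$. Summing over $x=g_2,\dots,g_d$ gives $\sum_{j\ge2}h(g_j)\ge\tau f(q)$, with equality only if all these $g_j$ equal $q$. Together with (3.3), (3.6), (3.8) and Lemma 3, this proves (1.4).

**Step 5. The supremum is not attained.** Suppose that $\ell$ attains it. Then $g=(1,q,\dots,q)$, and (3.5) is an equality for some $r<s$. Hence every $\eta_i$ is zero, that is, $W_0\wedge(s/r)W_i=W_i$ almost surely.

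This forces $W_i\in\{0,W_0\}$, so $\ell(\mathbf 1+\varepsilon\mathbf 1_{\{i\}})=\theta+\varepsilon$ for $\varepsilon>0$. Thus $\nabla\ell(\mathbf 1)=\mathbf 1$, and Euler's identity gives $\theta=d$, a contradiction. □

## 3.3 Proofs for the minimax weight

**Lemma 5.** *We have $k''\ge\beta k'>0$ on $[0,\infty)$.*

**Proof.** Write $k(r)=\sum_{n\ge1}k_nr^n/n!$, where
$$k_n=\theta^n+\theta(\theta-2)-\tau\{1-(1-q)^n\}.$$
Direct computation gives
$$k_1=(\theta-1)(1-q)(\theta-q)\in(0,\tau),\qquad k_2-2k_1=\tau q^2 .$$
Hence $k_2\ge(2+q^2)k_1\ge\beta k_1$. Up to a term that does not depend on $n$, the difference $k_{n+1}-\beta k_n$ equals
$$(\theta-\beta)\theta^n-\tau(\beta-1+q)(1-q)^n,$$
which is nondecreasing in $n$. So $k_{n+1}\ge\beta k_n>0$ for all $n\geq 1$. □

**Proof of Theorem 2.** For any weight, Lemma 3 and the Cauchy–Schwarz inequality give
$$\sup_\ell v(\ell,m)\ge\frac{\int G^2k'}{(\int G)^2}\ge\Big(\int\frac1{k'}\Big)^{-1}.$$
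The second inequality is an equality only if $G$ is proportional to $1/k'$, that is, only if $m$ is proportional to $m^*_\theta$.

By Lemma 5, $m^*_\theta$ is continuous and positive on $[0,\infty)$. By (1.1), it tends to $1$ at infinity. It is therefore a weight, and its function $G$ is $1/k'$.

Lemma 5 also shows that $e^{\beta u}/k'(u)$ is nonincreasing, so Assumption B holds. Theorem 1 now gives $\sup_\ell\sigma^2(\ell,m^*_\theta)=\int1/k'$. Dividing by $(\int1/k')^2$ completes the proof. □

**Proof of Proposition 1.** The functions $e^{-\theta r}k'(r)$ and $e^{-\theta r}k''(r)$ extend to positive, jointly continuous functions of $(\theta,r)\in(1,d)\times[0,\infty]$. Hence $\theta\mapsto m^*_\theta$ is continuous in the supremum norm. The function $1/v_*(\theta)=\int re^{-\theta r}m^*_\theta(r)\,dr$ is then continuous too.

For $\hat\theta\in(1,d)$, Taylor's formula gives
$$\big|e^{-\theta r}-e^{-\hat\theta r}-(\hat\theta-\theta)re^{-\hat\theta r}\big|\le(\hat\theta-\theta)^2r^2e^{-r}.$$
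Since $\hat\theta-\theta=O_{\mathbb P}(T^{-1/2})$, it follows that
$$\sqrt T(\tilde\theta-\theta)=-v_*(\hat\theta)\int_0^\infty\sqrt T\{C_T(e^{-r}\mathbf 1)-e^{-\theta r}\}\,m^*_{\hat\theta}(r)\,dr+o_{\mathbb P}(1).$$
By (3.2) and the continuity above, we may replace $\hat\theta$ by $\theta$ on the right. Lemma 1 gives the limit law. Both statements on coverage follow from $\sup_\ell v(\ell,m^*_\theta)=v_*(\theta)$. □

**Proof of Corollary 1.** Put $\chi=\theta(\theta-2)-\tau=1+q(\theta-1)-2\theta$, which lies in $[-2\theta,0]$. The value (1.4) is $\varphi(\theta)+\chi\varphi(1)+\tau\varphi(1-q)$. Also $q\to x$ and $\tau\sim\theta^2$.

*Madogram and Pickands.* We have $\int G=\alpha/(\alpha+\theta)^2$, so (1.3) gives
$$\sup_\ell v=(\alpha+\theta)^2\Big\{\frac\theta{2\alpha+\theta}+\frac\chi{2\alpha+2\theta-1}+\frac{\tau(1-q)}{2\alpha+2\theta-1+q}\Big\}.$$
The Pickands weight gives the same formula with $\alpha=0$. The first two terms in braces are bounded and the third is of order $d$. This yields the first two entries of the table.

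For $\alpha=d$, the same formula gives, uniformly in $y=\theta/d$,
$$\sup_\ell\sigma^2=d\,\frac{y^2(1-y)}{2(1+y)^3}+O(1).$$
The fraction is largest at $y=1/2$, where it equals $1/54$.

*CFG.* Here $G(u)=\mathrm E_1(\theta u)$, where $\mathrm E_1(z)=\int_z^\infty e^{-t}\,dt/t$. Thus $\int G=1/\theta$, and $\varphi(\theta)$ does not depend on $\theta$. For $0<t\le1$,
$$\varphi(t)\sim\frac t\theta\int_0^\infty\mathrm E_1^2=\frac{2t\log2}\theta .$$
This yields the third entry.

*Minimax.* Put $w=\theta^2(1-x)$. We have $k'(r)=\theta e^{\theta r}+\chi e^r+\tau(1-q)e^{(1-q)r}$. Uniformly for $r\le\theta^{-1/2}$, this is equivalent to $\theta e^{\theta r}+w$. For $r>\theta^{-1/2}$ and large $d$, both expressions exceed $\theta e^{\theta r}/2$, so that range contributes $O(e^{-\sqrt\theta})$ to the integrals of their reciprocals. Therefore
$$\int_0^\infty\frac{dr}{k'(r)}\sim\int_0^\infty\frac{dr}{\theta e^{\theta r}+w}=\frac{\log(1+w/\theta)}{\theta w}\sim\frac{\log d}{(1-x)\theta^3}.\qquad\square$$

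## 3.4 Proof of Theorem 3

The distribution function of $(R_1,R_2)$ is $H_A(x,y)=C(x^{a_1},y^{a_2})$. We have $H_A(x,x)=x^\vartheta$ and, with $g=g(A)$, $\partial_jC(x^{a_1},x^{a_2})=g_jx^{\vartheta-a_j}$.

Integrating the indicators in (A.1) turns that variable into
$$\frac{I_1I_2}{p_{12}}(Y_0-\mathbb EY_0)-\sum_{j=1}^2\frac{I_j}{p_j}(Y_j-\mathbb EY_j).$$
Its variance, multiplied by $p_{12}$, is
$$\operatorname{Var}Y_0+\sum_{j=1}^2\pi_j\{\operatorname{Var}Y_j-2\operatorname{cov}(Y_0,Y_j)\}+2\pi_1\pi_2\operatorname{cov}(Y_1,Y_2).$$
This agrees with (1.6).

Now fix $g\in\Sigma$ and write $Y_0-\pi_1Y_1-\pi_2Y_2=M-L_1(R_1)-L_2(R_2)$, where $M=R_1\vee R_2$. Since $\vartheta\ge a_j$,
$$L_j'(x)=(1-\pi_j)c_j+\pi_jg_jx^{\vartheta-a_j}\in[0,1].$$
The individual laws of $M$, $R_1$ and $R_2$ are determined by $a$ and $\lambda$. So only the three covariances between $M$, $L_1(R_1)$ and $L_2(R_2)$ depend on $A$.

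We apply Hoeffding's covariance identity to each, using $\mathbb P(R_1\le x,M\le y)=H_A(x\wedge y,y)$ and its analogue for $R_2$. For two Pickands functions equal to $a$ at $\lambda$, the difference $D=H_{\tilde A}-H_A$ vanishes on the diagonal, and we obtain
$$\frac{p_{12}}2\{\mathcal S(A,g)-\mathcal S(\tilde A,g)\}=\iint_{x<y}L_1'(x)\{1-L_2'(y)\}D+\iint_{x>y}\{1-L_1'(x)\}L_2'(y)D,\tag{3.9}$$
where the integrals are over $[0,1]^2$. If $\tilde A\le A$, then $D\ge0$, so (3.9) is nonnegative.

*(i)* Two ordered differentiable functions that touch at $\lambda$ have the same tangent there. The claim follows from (3.9).

*(ii)* Convexity gives $A_g^-\le A\le A^+$, and (3.9) gives both bounds.

For sharpness, (3.9) shows that $\mathcal S(\cdot,g)$ is continuous under uniform convergence of Pickands functions equal to $a$ at $\lambda$. The function $A_g^-$ coincides with the prescribed tangent near $\lambda$. Rounding its corners with small parabolic arcs gives continuously differentiable approximations with that tangent.

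For $A^+$, take the function equal to the prescribed tangent on $[\lambda-\varepsilon,\lambda+\varepsilon]$, equal to $1$ at $0$ and $1$, and affine in between. It is convex because $g_1,g_2\le1$. For small $\varepsilon$ it is at least $t\vee(1-t)$ at its nodes, hence everywhere. Round its corners and let $\varepsilon\to0$.

*(iii)* The variables $Y_j$ are affine in $g$, so $\mathcal S(A^+,\cdot)$ is convex by (1.6). Its maximum on the segment $\Sigma$ is therefore at an endpoint, and the endpoints are the two stated vectors. □

# Conclusion

For a given extremal coefficient, the madogram is least precise near a common shock model with a vanishing asymmetry. The same holds for the Pickands and CFG estimators. In that limit, $e^{\theta r}N_C(e^{-r}\mathbf 1)$ is a Brownian motion run on the clock $k$, which is why the minimax weight is explicit.

The suprema here are taken over asymptotic variances, so they are not finite-sample bounds. Theorem 2 concerns estimators that weight the diagonal of the empirical copula, and it makes no claim about estimators that use the rest of it. For $d\ge3$, we have not determined the worst case away from the centre of the simplex, nor for the hybrid estimators.

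# Appendix A. Auxiliary results

**Theorem A.1** ([Segers, 2012], Proposition 3.1 and Example 5.3). *Under Assumption A, $\sqrt T(C_T-C)$ converges weakly, in the supremum norm on $[0,1]^d$, to*
$$N_C(u)=B_C(u)-\sum_j\partial_jC(u)\,B_C(1,\dots,1,u_j,1,\dots,1),$$
*where $B_C$ is a centred Gaussian process with covariance $C(u\wedge u')-C(u)C(u')$.*

The empirical copula used in that paper differs from ours by $O(1/T)$ uniformly.

**Theorem A.2** ([Edmonds, 1970], [Shapley, 1971]). *Let $\Theta$ be a submodular function on the subsets of $\{1,\dots,d\}$, with $\Theta(\emptyset)=0$. Its base polytope is the set of $g\in\mathbb R^d$ such that $\sum_{j\in J}g_j\le\Theta(J)$ for all $J$, with equality for the full set. This polytope is the convex hull of the vectors*
$$g_{j_n}=\Theta(\{j_1,\dots,j_n\})-\Theta(\{j_1,\dots,j_{n-1}\}),\qquad n=1,\dots,d,$$
*where $(j_1,\dots,j_d)$ runs over all orderings of $\{1,\dots,d\}$.*

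**Theorem A.3** ([Boulin, 2021], Theorem 1, at a fixed $\lambda$; see also [Boulin et al., 2022]). *In the setting of Section 1.4 and under Assumption A, put*
$$\xi_0(u,u')=\frac{I_1I_2}{p_{12}}\big\{1_{\{U_1\le u,\,U_2\le u'\}}-C(u,u')\big\},\qquad\xi_j(u)=\frac{I_j}{p_j}\big\{1_{\{U_j\le u\}}-u\big\}.$$
*For either hybrid estimator, $\sqrt T$ times the estimation error converges in law to a centred Gaussian variable. Its variance is that of*
$$\int_0^1\Big[c_1\xi_0(x^{a_1},1)+c_2\xi_0(1,x^{a_2})-\xi_0(x^{a_1},x^{a_2})+\sum_{j=1}^2\{\partial_jC(x^{a_1},x^{a_2})-c_j\}\,\xi_j(x^{a_j})\Big]dx.\tag{A.1}$$
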